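# On the exact number of fitted components and the limit of the fitted variance under normal mixtures with a structural parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order behaviour of two maximum likelihood estimators under univariate normal mixtures with a common variance $\sigma^2$. First let $\sigma$ be fixed, and suppose that the true mixing distribution is bounded above in its tails, and below in density, by normal-type envelopes with variance $\tau^2>0$. We prove that the Kiefer–Wolfowitz estimator has
$$\{1+o_p(1)\}\,\frac{\log n}{2\operatorname{arccosh}(1+\sigma^2/\tau^2)}$$
support points, and that these points, divided by $\sqrt{\log n}$, follow Wigner's semicircle law. Next let $\sigma$ be estimated in a model with $m$ components, when the true mixture has $m_0$ components and variance $\sigma_0^2$. We prove that, uniformly over $m_0\le m<n$,
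$$\hat\sigma_m^2=\sigma_0^2\Big\{1-\operatorname{sech}\frac{\log n}{2m}\Big\}+o_p(1).$$
Neither estimator is penalized or confined to a compact parameter space.

## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a normal mixture
$$g(x;\Psi,\sigma)=\int_{\mathbb R}\phi_\sigma(x-\mu)\,d\Psi(\mu),\tag{1}$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $\Psi$ is the mixing distribution. The scale $\sigma$ is shared by all components and is called a structural parameter. If $\Psi$ has $m$ support points, or atoms, then (1) is a finite mixture of order $m$. We ask how many components maximum likelihood uses when $\sigma$ is given, and which $\sigma$ it selects when $m$ is given.

For fixed $m$, Chen (2017) proved that the maximum likelihood estimator (MLE) of $(\Psi,\sigma)$ is strongly consistent without a compactness assumption. Liu, Li, Liu and Pu (2019) extended this to general location-scale kernels. They point out that the restriction on the support cannot simply be dropped, because (1) is then not identifiable. Indeed, every normal density is a mixture of narrower ones. The likelihood, maximized over $\Psi$, therefore increases as $\sigma$ decreases, and only a shortage of components keeps the estimate of $\sigma$ away from zero. To find where it stops, we need the number of components that the likelihood uses at each scale, including the constant.

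That number is the support size of the nonparametric MLE (NPMLE) of Kiefer and Wolfowitz (1956). Lindsay (1983) showed that it is at most $n$. Polyanskiy and Wu (2020) proved the bound $O(\log n)$ for sub-Gaussian mixing distributions, a phenomenon they called self-regularization, and noted that this order is attained by normal mixing distributions. Ma, Wu and Yang (2024) determined, within constant factors, how many components are needed to approximate such mixtures. Han, Shen and Wu (2026) study self-regularization in all dimensions, and Jiang (2026) obtains polylogarithmic bounds for a randomly reweighted NPMLE. As far as we know, neither the constant in the support size nor the limiting distribution of the support points has been found before.

We find both for mixing distributions of normal type, as defined by Conditions C1–C2 below. For these distributions self-regularization turns out to be exact: to first order, the NPMLE uses no more components than are needed to reach the likelihood of the true density. We then deduce the limit of the MLE of $\sigma$ for every order between the true order and $n-1$.

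Section 2 states the results and Section 3 proves them. Section 4 gives examples, and Section 5 extends the variance formula to some misspecified models. Three facts about Hermite functions are proved in the Appendix.

## 2. Main results

For a density $g$, write $\ell_n(g)=\sum_{i=1}^n\log g(X_i)$. Let $g_0$ be the true density.

First fix $\sigma>0$ and suppose that $g_0=g(\cdot\,;\Psi^*,\sigma)$. The NPMLE $\hat\Psi$ maximizes $\ell_n\{g(\cdot\,;\Psi,\sigma)\}$ over all distributions $\Psi$. It is unique and has finitely many atoms $\hat\mu_1<\dots<\hat\mu_{K_n}$, all within the range of the data (Lindsay, 1983; Lindsay and Roeder, 1993). We write $K_n(\sigma)$ when the scale matters.

We assume that there is a $\tau>0$ such that the following hold for every $\epsilon>0$.

- **C1.** $\int\exp\{(1-\epsilon)\mu^2/(2\tau^2)\}\,d\Psi^*(\mu)<\infty$.
- **C2.** For some $c_\epsilon>0$, $\;d\Psi^*(\mu)\ge c_\epsilon\exp\{-(1+\epsilon)\mu^2/(2\tau^2)\}\,d\mu$.

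No smoothness is required, and $\Psi^*$ may have atoms. Define $w>0$ and $\rho>0$ by
$$\cosh w=1+\frac{\sigma^2}{\tau^2},\qquad \rho^2=\frac{2\tau^2\tanh w}{w}.$$

**Theorem 1.** *Assume Conditions C1–C2. The following limits hold in probability.*

*(a) $K_n/\log n\to 1/(2w)$.*

*(b) The empirical distribution of $\hat\mu_j/\sqrt{\log n}$, $j=1,\dots,K_n$, converges weakly to the semicircle law with density $2(\pi\rho^2)^{-1}(\rho^2-x^2)^{1/2}$ on $[-\rho,\rho]$.*

*(c) Let $K_n^*$ be the smallest order of a mixture $g$ with scale $\sigma$ such that $\ell_n(g)\ge\ell_n(g_0)$. Then $K_n^*/K_n\to1$.*

Now let $\sigma$ be unknown. For $m<n$, let $(\hat\Psi_m,\hat\sigma_m)$ be any maximizer of the likelihood over all $\sigma>0$ and all $\Psi$ with at most $m$ atoms. A maximizer exists almost surely. Indeed, the atoms can be confined to the range of the data, and the log-likelihood tends to $-\infty$ uniformly as $\sigma\to0$ or $\sigma\to\infty$ when the $n$ observations are distinct.

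**Theorem 2.** *Let $g_0=g(\cdot\,;\Psi_0,\sigma_0)$, where $\Psi_0$ has $m_0<\infty$ atoms. Then*
$$\max_{m_0\le m<n}\left|\frac{\hat\sigma_m^2}{\sigma_0^2}-\Big\{1-\operatorname{sech}\frac{\log n}{2m}\Big\}\right|\to0\quad\text{in probability}.$$

The limit does not depend on $\Psi_0$. The variance lost by $\hat\sigma_m^2$ is absorbed by the fitted mixing distribution, and the bias can be removed.

**Corollary 1.** *In the setting of Theorem 2, let $m=m_n\ge m_0$ and $m/\log n\to\theta\in[0,\infty)$. Then, in probability, $\hat\Psi_m$ converges weakly to*
$$\Psi_0*N\big(0,\sigma_0^2\operatorname{sech}\{1/(2\theta)\}\big),$$
*where $\operatorname{sech}\infty=0$. Moreover, $\hat\sigma_m^2/[1-\operatorname{sech}\{\log n/(2m)\}]\to\sigma_0^2$ in probability.*

The plan of the proof of Theorem 1 is as follows. The atoms are critical points of the gradient function of the likelihood, which is entire. We show that, on the logarithmic scale, the derivative of this function is below the level of the sampling noise inside an explicit ellipse and at that level outside it. The area of the ellipse gives the number of atoms, and its complex moments give their distribution.

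Several ingredients come from earlier work:

- Counting complex zeros to bound a support size is due to Dytso et al. (2020) and Polyanskiy and Wu (2020).
- Lemma 1 is a pointwise version of the Hellinger bound of Zhang (2009), with a cruder factor. It uses the midpoint device described in van de Geer (2000).
- Lemma 2 is a rank argument of the kind used by Ma, Wu and Yang (2024).
- Lemma 5 uses the trace method of Landau (1967), for the localization operators of Daubechies (1988).
- Subharmonic limits are a standard tool for zeros of random analytic functions; see Kabluchko and Zaporozhets (2014).

## 3. Proofs

### 3.1. Notation and some lemmas

In Sections 3.1 and 3.2 we assume C1–C2 and rescale so that $\sigma^2+\tau^2=1$. Put $L=\log n$, $\phi=\phi_1$ and $T=\tanh(w/2)$. Then
$$\cosh w=\tau^{-2},\qquad T^2=\frac{\sigma^2}{1+\tau^2},\qquad \tanh^2w=\sigma^2(1+\tau^2).$$
The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, and $H(g,g_0)=\|\sqrt g-\sqrt{g_0}\|$. Constants $C$ and $\delta>0$ may change from line to line.

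The symbol $e^{o(k)}$ denotes a factor between $C_\epsilon^{-1}e^{-\epsilon k}$ and $C_\epsilon e^{\epsilon k}$ for every $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$, $\sigma$ and the constants in C1–C2. Convolving the envelopes in C1–C2 with $\phi_\sigma$ gives
$$g_0(x)=\phi(x)\,e^{o(x^2)}.\tag{2}$$

Let $P$ and $P_n$ be the true and empirical distributions. By (2), there are nonrandom $R'<R$, both asymptotic to $\sqrt{2L}$, such that $nP(|X_1|>R)\to0$ and $nP(\pm X_1>R')\to\infty$. Put $I=[-R,R]$. Let $E_n$ be the event that $\max_iX_i$ and $-\min_iX_i$ lie in $[R',R]$ and
$$|(P_n-P)(-\infty,x]|\le C\{(p(x)L/n)^{1/2}+L/n\}\quad\text{for all }x,$$
where $p(x)$ is the smaller of the two tail probabilities at $x$. Bernstein's inequality at the quantiles of order $j/n$, together with monotonicity, gives $P(E_n)\to1$.

We write $A\lesssim B$ if, for every $\epsilon>0$, we have $A\le n^\epsilon B$ for all large $n$. Such bounds are uniform over samples in $E_n$ and over the variables displayed.

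On $I$ we have $g_0\lesssim\phi\lesssim g_0$, $p\lesssim\phi$ and $1/n\lesssim\phi$. Integration by parts therefore gives, for $f\in C^1(I)$,
$$\Big|\int_If\,d(P_n-P)\Big|\lesssim n^{-1/2}\sup_I(|f|+|f'|)\sqrt\phi.\tag{3}$$

**Lemma 1.** *On $E_n$, every mixture $g$ of the form (1), with scale at least $L^{-2}$ and $\ell_n(g)\ge\ell_n(g_0)$, satisfies*
$$H(g,g_0)\lesssim n^{-1/2},\qquad |g-g_0|+|g'-g_0'|\lesssim n^{-1/2}\sqrt\phi\quad\text{on }I.$$
*Also $|g_0'|\lesssim\phi$ on $I$.*

*Proof.* Both $g_0$ and $\bar g=(g+g_0)/2$ are mixtures with scale $s=L^{-2}$. Splitting the mixing integral at $|x-\mu|=4s\sqrt L$ gives $|\bar g^{(k)}|\le L^{C_k}\bar g+n^{-7}$ for each fixed $k$, and likewise for $g_0$. Both densities exceed $n^{-2}$ on $I$. This proves the last claim, and shows that $u=\sqrt{\bar g}-\sqrt{g_0}$ satisfies $|u^{(k)}|\lesssim1$ on $I$.

On an interval $J\subset I$ of length $l$, Taylor's formula and the equivalence of norms on polynomials give
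$$\sup_J(|u|+l|u'|)\le C_k\big(l^{-1/2}\|u\|+l^k\sup_J|u^{(k)}|\big).$$
Taking $l=n^{-\epsilon}$ and $k$ large, we obtain $\sup_I(|u|+|u'|)\lesssim\|u\|+1/n$.

Let $f=u/\sqrt{g_0}\ge-1$. Since $2f\ge\log(\bar g/g_0)\ge\frac12\log(g/g_0)$, we have $P_nf\ge0$. Also $Pf=-\|u\|^2/2$. By (3),
$$\|u\|^2/2\le\int_If\,d(P_n-P)+P(I^c)\lesssim n^{-1/2}\|u\|+1/n.$$
Hence $\|u\|\lesssim n^{-1/2}$. The conclusions follow from $H(g,g_0)\le4\|u\|$ and $g-g_0=2u(u+2\sqrt{g_0})$. ∎

We next diagonalize the mixture kernel. Let $\psi_k$ be the orthonormal Hermite functions. They satisfy $|\psi_k|\le1$ and $|\psi_k'|\le\sqrt{2k+2}$ on $\mathbb R$. Mehler's formula states that, for $u>0$ and complex $x,x'$,
$$\sum_{k\ge0}e^{-uk}\psi_k(x)\psi_k(x')=\frac{\exp\{-\frac12(x^2+x'^2)\coth u+xx'/\sinh u\}}{\sqrt{\pi(1-e^{-2u})}}.\tag{4}$$
Let $\mathcal P_k$ be the span of $\psi_0,\dots,\psi_k$. It consists of the polynomials of degree at most $k$ multiplied by $e^{-x^2/2}$. By (4) and the Cauchy–Schwarz inequality,
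$$|f(x)|\le C_u\|f\|\exp\{uk/2-x^2\tanh(u/2)/2\},\qquad f\in\mathcal P_k,\ x\in\mathbb R.\tag{5}$$

Put $\gamma^2=1/(2T)$ and $\beta^2=T/(\sigma^2\tau^2)$. Let $h_k(x)=\gamma^{1/2}\psi_k(\gamma x)$, an orthonormal basis of $L^2(\mathbb R)$. Comparing exponents with (4) at $u=w/2$ gives, for $z=\xi+iy\in\mathbb C$,
$$e_z(x):=\frac{\phi_\sigma(x-z)}{\sqrt{\phi(x)}}=\sum_{k\ge0}p_k(z)h_k(x),\qquad p_k(z)=C_0\,e^{-wk/2}\,\frac{\psi_k(\beta z)}{\phi_\tau(z)},\tag{6}$$
with a constant $C_0>0$.

The function $e_z$ is a translated and modulated Gaussian. Its frequency is $y/\sigma^2$, and
$$|e_z(x)|=C\exp\Big\{\frac{\xi^2}{2(1+\tau^2)}+\frac{y^2}{2\sigma^2}-\frac{(x-x_z)^2}{4T^2}\Big\},\qquad x_z=\frac{2\xi}{1+\tau^2}.\tag{7}$$

Apply (4) at $(\beta z,\beta\bar z)$ with $u=w-t$. For $|t|\le w/2$ this gives
$$\sum_ke^{tk}|p_k(z)|^2\le C\|e_z\|^2\exp\{t\kappa(z)+Ct^2|z|^2\},\tag{8}$$
where
$$\kappa(z)=\frac{\beta^2}{2}\Big\{\frac{\xi^2}{\cosh^2(w/2)}+\frac{y^2}{\sinh^2(w/2)}\Big\}.$$

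For $f=\sum_{j\le k}a_j\psi_j$, put $f^\sharp=C_0^{-1}\sum_{j\le k}a_je^{wj/2}h_j$. By (6), for every finite measure $\Psi$,
$$\Lambda_\Psi(f):=\int\frac{f(\beta\mu)}{\phi_\tau(\mu)}\,d\Psi(\mu)=\int f^\sharp(x)\,\frac{g(x;\Psi,\sigma)}{\sqrt{\phi(x)}}\,dx,\qquad\|f^\sharp\|\le Ce^{wk/2}\|f\|.\tag{9}$$

**Lemma 2.** *If $\Psi$ has at most $m$ atoms, then $H\{g(\cdot\,;\Psi,\sigma),g_0\}\ge e^{-wm}e^{o(m)}$.*

*Proof.* Choose a real $f_0\in\mathcal P_m$ with $\|f_0\|=1$ that vanishes at $\beta\mu/\sqrt2$ for every atom $\mu$. Then $f(x)=f_0(x/\sqrt2)^2$ is nonnegative and belongs to $\mathcal P_{2m}$. It satisfies $\|f\|\le C\sqrt{m+1}$ and $\Lambda_\Psi(f)=0$. By (5), at least half of $\int f$ comes from $|x|\le C\sqrt{m+1}$. Hence C2 gives $\Lambda_{\Psi^*}(f)\ge e^{o(m)}$.

Let $\chi=f^\sharp/\sqrt\phi$. By (2), and (5) with $u$ arbitrarily small, $\int\chi^2g_0\le e^{2wm}e^{o(m)}$. By (4), $\sum_ke^{-wk}h_k^2=C\phi$, so that $\sup|\chi|\le Ce^{2wm}\|f\|$.

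Write $g=g(\cdot\,;\Psi,\sigma)$, $u=\sqrt g-\sqrt{g_0}$ and $H=\|u\|$. Then $g-g_0=2u\sqrt{g_0}+u^2$, and (9) gives
$$e^{o(m)}\le\int\chi\,(g_0-g)\le e^{o(m)}\{He^{wm}+(He^{wm})^2\}.$$
The claim follows. ∎

We now turn to the NPMLE. Write $\hat g=g(\cdot\,;\hat\Psi,\sigma)$ and define the gradient function
$$D(z)=\frac1n\sum_{i=1}^n\frac{\phi_\sigma(X_i-z)}{\hat g(X_i)}.$$
The optimality conditions state that $D\le1$ on $\mathbb R$, with equality at each atom (Lindsay, 1983).

Put $G=\hat g-g_0$ and $r=g_0/\hat g-1=-G/\hat g$. By Lemma 1, $\hat g\lesssim\phi$ on $I$, and $\hat g\ge g_0/2$ on $|x|\le(1-\epsilon)R$ for each $\epsilon>0$ and large $n$. The atoms lie in $I$, so $|(\log\hat g)'|\le2R/\sigma^2$ on $I$. Letting $\epsilon$ be small shows that $\phi\lesssim\hat g$ on all of $I$. Consequently, on $I$,
$$|r|+|r'|\lesssim(n\phi)^{-1/2},\qquad rg_0=-G+G^2/\hat g,\qquad G^2/\hat g\lesssim1/n.\tag{10}$$

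Let $\nu$ be the signed measure $\hat g^{-1}dP_n-dx$. We have $\int_If\,d\nu=\int_I(f/\hat g)\,d(P_n-P)+\int_Ifr\,dx$. Thus (3) and (10) yield
$$\Big|\int_If\,d\nu\Big|\lesssim n^{-1/2}\sup_I\frac{|f|+|f'|}{\sqrt\phi}.\tag{11}$$

With $\xi_0=(1+\tau^2)/\sqrt2$, define
$$v_n(z)=\frac{\log|D'(\sqrt L\,z)|}{L},\qquad V(z)=-\frac12+\frac{\xi^2}{2(1+\tau^2)}+\frac{y^2}{2\sigma^2}-\frac{(|\xi|-\xi_0)_+^2}{\tanh^2w}.$$
Let $\mathcal S$ be the strip $|\xi|<\xi_0$. By (7),
$$n^{-1/2}\max_I|e_{\sqrt Lz}|=n^{V(z)+o(1)}\ \text{ locally uniformly on }\mathbb C,\qquad n^{-1/2}\|e_{\sqrt Lz}\|=Cn^{V(z)}\ \text{ on }\mathcal S.\tag{12}$$

Let $\lambda$ be planar Lebesgue measure divided by $\pi\tanh^2w$. The function $V$ is $C^1$, and $\Delta V/(2\pi)$ is the restriction of $\lambda$ to $\mathcal S$.

Finally, let $\mathcal E=\{z:\kappa(z)\le1/w\}$. This ellipse has semi-axes $a=\rho\cosh(w/2)$ and $b=\rho\sinh(w/2)$. We have $a^2=(1+\tau^2)^2T/w<\xi_0^2$ and $ab=w^{-1}\tanh^2w$. Therefore
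$$\mathcal E\subset\mathcal S,\qquad\lambda(\mathcal E)=1/w.\tag{13}$$

**Lemma 3.** *The following hold uniformly over samples in $E_n$.*

*(a) $v_n\le V+o(1)$ locally uniformly on $\mathbb C$.*

*(b) $v_n(\pm2)\to V(\pm2)$.*

*(c) Every interior point of $\mathcal E$ has a neighbourhood on which $v_n\le V-\delta$ for some $\delta>0$ and all large $n$.*

*Proof.* For (a), apply (11) and (12) to
$$D'(z)=\int_I\partial_z\phi_\sigma(x-z)\,d\nu(x)+\phi_\sigma(-R-z)-\phi_\sigma(R-z),$$
using $\sqrt{\phi(R)}\lesssim n^{-1/2}$ for the last two terms.

For (b), all the terms of $D'(2\sqrt L)$ have the same sign. Keep only the term of the largest observation, at which $\hat g\lesssim1/n$. This gives $v_n(2)\ge-(2-\sqrt2)^2/(2\sigma^2)+o(1)=V(2)+o(1)$. The point $-2$ is treated in the same way.

For (c), put $F=D-1$. By (6),
$$F(z)=\int\phi_\sigma(x-z)\,d\nu(x)=\sum_kd_kp_k(z),\qquad d_k=\int h_k\sqrt\phi\,d\nu.$$
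By (11) and $\int_{I^c}\sqrt\phi\lesssim n^{-1/2}$, we have $|d_k|\lesssim(k+1)n^{-1/2}$.

Optimality gives a second bound. Since $F\le0$ on $\mathbb R$, (3) and (10) give
$$\int|F|\,d\Psi^*=-P_nr\le\Big|\int_Ir\,d(P_n-P)\Big|+\int_IG\lesssim\frac1n,$$
where we used $\int_IG\le P(I^c)$. Use C2 on $|\mu|\le\sqrt{2L}$ and $|F|\le1$ elsewhere to obtain $\int|F|\phi_\tau\lesssim1/n$. By (6) and orthogonality,
$$|d_k|=Ce^{wk/2}\Big|\int F(\mu)\phi_\tau(\mu)\psi_k(\beta\mu)\,d\mu\Big|\lesssim e^{wk/2}/n.$$

Let $\kappa(z_0)<\kappa_0<1/w$, and let $z$ range over a small neighbourhood of $z_0$. The second bound shows that the terms with $k\le\kappa_0L$ contribute
$$\lesssim n^{w\kappa_0/2-1}\|e_{\sqrt Lz}\|$$
to $F(\sqrt Lz)$. For the other terms use the first bound, the Cauchy–Schwarz inequality and (8) with a small $t>0$. They contribute at most $n^{-1/2-\delta}\|e_{\sqrt Lz}\|$. By (12), $|F(\sqrt Lz)|\le n^{V(z)-\delta}$ near $z_0$. Cauchy's estimate transfers this bound to $D'=F'$, with a smaller $\delta$ and a smaller neighbourhood. ∎

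The next lemma shows that the fit has essentially at most $L/w$ degrees of freedom.

**Lemma 4.** *For every $\eta>0$ there are $\delta>0$ and nonrandom subspaces $\mathcal H_n\subset L^2(\mathbb R)$ with the following properties for large $n$. The dimension of $\mathcal H_n$ is at most $(1/w+\eta)L$. On $E_n$ we can write $G/\sqrt\phi=h+U_1+U_2$ on $I$, where*
$$h\in\mathcal H_n,\qquad\|U_1\|\le n^{-1/2-\delta},\qquad|U_2(x)|\lesssim n^{-1/2}e^{-(R-|x|)^2/(4T^2)}.$$

*Proof.* We first remove the outermost atoms. Let $\tilde\Psi$ be the restriction of $\hat\Psi$ to $\{\mu:|x_\mu|\le R\}$, and put
$$U=\int e_\mu\,d\tilde\Psi(\mu),\qquad U_2=\int e_\mu\,d(\hat\Psi-\tilde\Psi)(\mu).$$
If $R$ lies between $x$ and $x_\mu$, then (7) gives $e_\mu(x)\le e_\mu(R)e^{-(R-x)^2/(4T^2)}$. The same holds with $-R$ in place of $R$. Moreover,
$$\int e_\mu(\pm R)\,d\hat\Psi(\mu)=\hat g(\pm R)/\sqrt{\phi(R)}\lesssim n^{-1/2}.$$
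This proves the stated bound for $U_2$ on $I$, and the same bound for $U$ off $I$. Together with Lemma 1 and (2), it gives
$$\|U-g_0/\sqrt\phi\|\lesssim n^{-1/2}.\tag{14}$$

We next use the positivity of $\tilde\Psi$. By Lemma A(a) in the Appendix, there is an $f_k\in\mathcal P_{k+2}$ with $f_k\ge|\psi_k|$ and $\|f_k\|\le(k+2)^C$. By C1 and (5), $\Lambda_{\Psi^*}(f_k)\le e^{o(k)}$. By (9) and (14), for each fixed $C_1$ and $k\le C_1L$,
$$\Lambda_{\tilde\Psi}(f_k)\lesssim1+e^{wk/2}n^{-1/2}.$$
Therefore
$$\int|p_k|\,d\tilde\Psi\le C_0e^{-wk/2}\Lambda_{\tilde\Psi}(f_k)\lesssim n^{-1/2},\qquad L/w\le k\le C_1L.\tag{15}$$

Put $\kappa_i=1/w+i\eta/5$ for $i=1,2,3$. Write $U=U_{\rm in}+U_{\rm out}$, where $U_{\rm in}$ collects the atoms with $\kappa(\mu)\le\kappa_1L$.

For these inner atoms, $(\beta\mu)^2\le2j\cosh^2w'$ with $j=\lceil\kappa_2L\rceil$ and a fixed $w'\in(0,w/2)$. Lemma A(b) then gives a fixed $\vartheta<1$ such that
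$$|p_k(\mu)|\le C\vartheta^{k-j}\{|p_j(\mu)|+|p_{j+1}(\mu)|\},\qquad k\ge j.$$
By (15), $U_{\rm in}$ is within $n^{-1/2-\delta}$ of the span of $\{h_k:k\le\kappa_3L\}$.

The remaining atoms of $\tilde\Psi$ have $\kappa(\mu)>\kappa_1L$ and $|\mu|\le R$. Apply (8) once with a small negative $t$ and once with $t=w/2$. For $C_1$ large, at least half of $\|e_\mu\|^2=\sum_kp_k(\mu)^2$ comes from $L/w\le k\le C_1L$. Summing (15) over this range gives
$$\int_{\kappa(\mu)>\kappa_1L}\|e_\mu\|\,d\tilde\Psi(\mu)\lesssim n^{-1/2}.$$
By Lemma A(c), $U_{\rm out}$ is therefore within $n^{-1/2-\delta}$ of a nonrandom space of dimension at most $\eta L/5$.

Let $\mathcal H_n$ be spanned by these two spaces and the function $g_0/\sqrt\phi$. ∎

A fit with so few degrees of freedom cannot cancel the noise on a region of $\lambda$-measure greater than $1/w$.

**Lemma 5.** *Let $B\subset\mathcal S$ be a finite union of closed squares with $\lambda(B)>1/w$. Then $\max_B(v_n-V)\to0$ in probability.*

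*Proof.* By Lemma 3(a), only the lower bound is needed. Put $\tilde e_z=e_z/\|e_z\|$. In terms of the centre $x_z$ and the frequency $\omega=y/\sigma^2$, we have $d\lambda=dx_z\,d\omega/(2\pi)$. Plancherel's theorem and a Gaussian integral give
$$\int_{\mathbb C}|\langle f,\tilde e_z\rangle|^2d\lambda(z)=\|f\|^2,\qquad|\langle\tilde e_z,\tilde e_{z'}\rangle|^2=e^{-|z-z'|^2/\tanh^2w}.$$
Consider the operator $\mathcal Af=\int_{\sqrt LB}\langle f,\tilde e_z\rangle\tilde e_z\,d\lambda(z)$. The two identities show that
$$0\le\mathcal A\le1,\qquad\operatorname{tr}\mathcal A=L\lambda(B),\qquad\operatorname{tr}\mathcal A^2=L\lambda(B)+o(L).$$
Its eigenvalues below $1/2$ have sum at most $2\operatorname{tr}(\mathcal A-\mathcal A^2)=o(L)$. Hence the eigenvectors with eigenvalue at least $1/2$ span a space $\mathcal V_n$ of dimension at least $L\lambda(B)-o(L)$.

Take $\eta<\lambda(B)-1/w$ in Lemma 4. Then $\dim\mathcal V_n>\dim\mathcal H_n$ for large $n$. So there is a nonrandom $f\in\mathcal V_n$ with $\|f\|=1$ such that $q=(f\sqrt\phi)'/g_0$ satisfies
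$$\int_Iq\sqrt\phi\,h\,dx=0\qquad\text{for all }h\in\mathcal H_n.\tag{16}$$

We have $f=\mathcal A\tilde f$ with $\|\tilde f\|\le2$. Thus $f=\int_{\sqrt LB}c(z)\tilde e_z\,d\lambda(z)$ with $|c|\le2$, and
$$P_n\{q(1+r)\}=P_n\frac{(f\sqrt\phi)'}{\hat g}=-\int_{\sqrt LB}c(z)\frac{D'(z)}{\|e_z\|}\,d\lambda(z).\tag{17}$$
By (12), it suffices to show, for every small $\epsilon>0$, that the left side has modulus at least $n^{-1/2-\epsilon}$ with probability tending to one.

Let $f_1=(f\sqrt\phi)'/\sqrt\phi=f'-xf/2$. Integration by parts gives
$$\|f_1\|^2=\|f'\|^2+\|xf/2\|^2+1/2\ge1/2.$$
Since $B$ is a compact subset of $\mathcal S$, we have $x_1:=\max_B|x_z|<\sqrt2$. By (7),
$$|f|+|f_1|+|f_1'|\lesssim\exp\{-(|x|-x_1\sqrt L)_+^2/(8T^2)\}.\tag{18}$$
It follows that
$$\sup_I(|q|+|q'|)\le n^{1/2-\delta},\qquad 1\lesssim\int_I|q|^2\,dP,\qquad\Big|\int_Iq\,dP\Big|=\Big|\big[f\sqrt\phi\,\big]_{-R}^R\Big|\lesssim n^{-1/2}.$$
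The real or the imaginary part of $q(X_1)1_I(X_1)$ therefore has variance at least $n^{-o(1)}$ and is bounded by $n^{1/2-\delta}$. The Berry–Esseen theorem gives
$$\Pr\{|P_n(q1_I)|\le2n^{-1/2-\epsilon}\}\to0.\tag{19}$$

On $E_n$ we have $P_nq=P_n(q1_I)$, and (10) gives
$$P_n(qr)=\int_Iqr\,d(P_n-P)+\int_I\frac{qG^2}{\hat g}\,dx-\int_IqG\,dx.$$
The first two terms are $\lesssim n^{-1/2-\delta}$ by (3) and (10). In the third, substitute the decomposition of Lemma 4, and note that $|q|\sqrt\phi\lesssim|f_1|$ on $I$. The part $h$ contributes zero by (16), and $U_1$ contributes $\lesssim n^{-1/2-\delta}$ by the Cauchy–Schwarz inequality. The part $U_2$ is concentrated near $\pm R$, so it also contributes $\lesssim n^{-1/2-\delta}$, by (18).

Thus $|P_n(qr)|\le n^{-1/2-\delta}$ on $E_n$ for large $n$, where $\delta>0$ does not depend on $\epsilon$. Together with (17) and (19), this proves the lemma. ∎

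### 3.2. Proof of Theorem 1

*Step 1: the lower bound.* By Lemmas 1 and 2, on $E_n$,
$$K_n\ge K_n^*\ge\{1-o(1)\}\frac{L}{2w}.\tag{20}$$
Part (c) will therefore follow from part (a).

*Step 2: a subharmonic limit.* Consider the countably many sets $B$ in Lemma 5 whose squares have rational vertices. Every subsequence of sample sizes has a further subsequence along which, almost surely, $E_n$ eventually occurs and $\max_B(v_n-V)\to0$ for all these $B$. Fix such an outcome. It suffices to show that every subsequence now has a further subsequence along which (a) and (b) hold.

We use the following compactness theorem (Hörmander, 1990, Theorem 4.1.9). Suppose that a sequence of subharmonic functions on $\mathbb C$ is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along this subsequence, for every compact $B$ and continuous $V$,
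$$\limsup_n\max_B(v_n-V)\le\max_B(v-V).\tag{21}$$
By Lemma 3(a) and (b), the theorem applies to our $v_n$, and $v\le V$.

*Step 3: the limit outside the ellipse.* The set $\Omega=\{v<V\}$ is open, because $v$ is upper semicontinuous. By Lemma 3(c), it contains the interior of $\mathcal E$. By (21), it contains none of the sets $B$ of Step 2, so $\lambda(\Omega\cap\mathcal S)\le1/w$. In view of (13), the open set $(\Omega\cap\mathcal S)\setminus\mathcal E$ has measure zero and is therefore empty.

On each of the half-planes $\pm\xi>\xi_0$, the function $v-V$ is subharmonic and nonpositive. It vanishes at $\pm2$, by Lemma 3(b) and (21). By the maximum principle it vanishes on both half-planes. Hence $v=V$ almost everywhere outside $\mathcal E$.

*Step 4: counting zeros.* The measure $\zeta_n=\Delta v_n/(2\pi)$ gives mass $1/L$ to each zero of $D'(\sqrt L\,\cdot)$, counted with multiplicity. It converges vaguely to $\zeta=\Delta v/(2\pi)$. Outside $\mathcal E$, the measure $\zeta$ agrees with the restriction of $\lambda$ to $\mathcal S$, so $\zeta(\mathbb R\setminus\mathcal E)=0$. Since $v-V$ has compact support and $z^j$ is harmonic,
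$$\int_{\mathcal E}z^j\,d\zeta=\int_{\mathcal E}z^j\,d\lambda,\qquad j=0,1,2,\dots\tag{22}$$
In particular, $\zeta(\mathcal E)=1/w$.

Let $\alpha_n=L^{-1}\sum_j\delta_{\hat\mu_j/\sqrt L}$. Every atom is a zero of $D'$, so $\alpha_n\le\zeta_n$. These measures are carried by $[-2,2]$, and we may assume that $\alpha_n\to\alpha$ weakly.

By Rolle's theorem, $D'$ has a further zero strictly between any two consecutive atoms. These zeros interlace the atoms and so have the same limit $\alpha$. Thus $2\alpha\le\zeta$, and $\alpha$ is carried by $\mathbb R\cap\mathcal E$. By (20), the mass of $2\alpha$ is at least $1/w=\zeta(\mathcal E)$. Hence $2\alpha$ equals the restriction of $\zeta$ to $\mathcal E$. This proves (a).

A uniformly distributed point of $\mathcal E$ can be written as
$$Z=\sqrt W\,\{(a+b)e^{i\Theta}+(a-b)e^{-i\Theta}\}/2,$$
where $W$ and $\Theta$ are independent and uniform on $[0,1]$ and $[0,2\pi]$. Its odd moments vanish. Since $a^2-b^2=\rho^2$,
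$$EZ^{2j}=\frac1{j+1}\binom{2j}{j}\Big(\frac\rho2\Big)^{2j}.$$
These are the moments of the semicircle law on $[-\rho,\rho]$. By (22), they are also the moments of $2w\alpha$, a compactly supported probability measure on $\mathbb R$. This proves (b). ∎

### 3.3. Proofs of Theorem 2 and Corollary 1

Rescale so that $\sigma_0=1$, and let $\Psi_0$ be supported in $[-A,A]$. For $0<s<1$, the density $g_0$ is a mixture with scale $s$ and mixing distribution $\Psi_0*N(0,1-s^2)$. This distribution satisfies C1–C2 with $\tau^2=1-s^2$, and with constants that depend only on $A$, $s$ and $\epsilon$.

The corresponding value of $w$ is $w(s)=\operatorname{arcsech}(1-s^2)$, an increasing bijection from $(0,1)$ to $(0,\infty)$. Define $s_m$ by $w(s_m)=L/(2m)$. We must show that $\max_m|\hat\sigma_m-s_m|\to0$ in probability. Write $\hat g_m$ for the fitted density. Each statement below holds with probability tending to one, simultaneously for the orders $m$ concerned.

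*Step 1: for fixed $s\in(0,1)$ and $\epsilon>0$,*
$$m\ge(1+\epsilon)\frac{L}{2w(s)}\quad\Longrightarrow\quad\hat\sigma_m\le s.\tag{23}$$
By Theorem 1, $K_n(s)\le m$, so the NPMLE at scale $s$ belongs to the model of order $m$. If $\hat\sigma_m>s$, then $\hat g_m$ is a mixture with scale $s$ and a continuous mixing distribution. Its likelihood is strictly smaller than that of this NPMLE, which is a contradiction.

*Step 2: for $m_0\le m\le CL$,*
$$H(\hat g_m,g_0)\lesssim n^{-1/2}.\tag{24}$$
We adapt the counting argument of Liu et al. (2019). Since $g_0$ is bounded, there is a $c>0$ such that, on $E_n$, any $m$ intervals of half-length $c/m$ together contain at most half of the observations. Hence a mixture $g$ of order $m$ and scale $\sigma$ has
$$\ell_n(g)/n\le-\log\sigma-c^2/(4m^2\sigma^2).$$
This tends to $-\infty$ uniformly over $\sigma\le L^{-2}$. On the other hand, $\ell_n(\hat g_m)/n\ge\ell_n(g_0)/n$, which has a finite limit. Thus $\hat\sigma_m\ge L^{-2}$, and Lemma 1 gives (24).

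*Step 3: for fixed $s\in(0,1)$ and $\epsilon>0$,*
$$m_0\le m\le(1-\epsilon)\frac{L}{2w(s)}\quad\Longrightarrow\quad\hat\sigma_m>s.\tag{25}$$
Suppose that $\hat\sigma_m\le s$. Convolve $\hat g_m$ and $g_0$ with $N(0,d)$, where $d=(s^2-\hat\sigma_m^2)/(1-s^2)$, and divide the variable by $\sqrt{1+d}$. This does not increase the Hellinger distance.

The first density becomes a mixture of order at most $m$ with scale exactly $s$. The second remains a mixture with unit scale and means in $[-A,A]$. Lemma 2 applies with constants that do not depend on $d$, and gives $H(\hat g_m,g_0)\ge n^{-(1-\epsilon)/2-o(1)}$. This contradicts (24).

*Step 4: for fixed $\epsilon>0$ and $m_0\le m\le CL$, we have $\hat\sigma_m\le1+\epsilon$.* The characteristic function of $\Psi_0$ is a finite trigonometric sum, so its modulus has upper limit one at infinity. There is therefore a $t$ such that
$$\Big|\int e^{itx}g_0(x)\,dx\Big|>e^{-(1+\epsilon)^2t^2/2}.$$
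The right side bounds the modulus at $t$ of the characteristic function of every mixture with scale at least $1+\epsilon$. Such mixtures are thus bounded away from $g_0$ in Hellinger distance, and (24) excludes them.

To finish, apply (23) and (25) at the points of a fine finite grid in $(0,1)$. Use Step 4 when $s_m$ is near one, and $\hat\sigma_m>0$ when $s_m$ is near zero. This proves Theorem 2.

For Corollary 1, (24) shows that the characteristic function of $\hat g_m$ converges to that of $g_0$. Dividing by $\exp(-\hat\sigma_m^2t^2/2)$ and using Theorem 2 identifies the limit of $\hat\Psi_m$. The last claim follows from Theorem 2, since the denominator is bounded away from zero. ∎

## 4. Examples

**Example 1 (normal mixing distribution).** Conditions C1–C2 hold for $\Psi^*=N(0,\tau^2)$. If $\tau=\sigma$, then $w=\log(2+\sqrt3)$. The limit of $K_n/\log n$ is about $0.380$, and $\rho\approx1.147\,\sigma$.

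**Example 2 (point mass and normal slab).** Let $\Psi^*=(1-\pi_0)\delta_0+\pi_0N(0,\tau^2)$ with a fixed $\pi_0\in(0,1]$. The point mass does not affect C1, and the slab gives C2. The limits in Theorem 1 therefore do not depend on $\pi_0$. More generally, the theorem applies when $\Psi^*$ is any finite mixture of point masses and at least one nondegenerate normal law. In that case $\tau^2$ is the largest variance present.

**Example 3 (overfitted finite mixture).** In the setting of Theorem 2, let $m/\log n\to\theta$. For $\theta=1/4$, $1/2$ and $1$, the limit of $\hat\sigma_m^2/\sigma_0^2$ is about $0.734$, $0.352$ and $0.113$. These values are the same for every true finite mixture, however well separated its components are.

## 5. Extension to misspecified models

The variance formula persists for some densities outside the finite mixture model. Suppose that
$$g_0(x)=\int\phi_t(x-\mu)\,dM(\mu,t),\tag{26}$$
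where $M$ is a probability measure on $[-A,A]\times[\sigma_1,\sigma_0]$, with $0<\sigma_1\le\sigma_0$ and $M(t=\sigma_0)>0$. This includes finite normal mixtures with unequal variances. With $\sigma_1=\sigma_0$, it includes every mixing distribution with bounded support.

**Theorem 3.** *Assume (26), and let $m/\log n\to\theta\in(0,\infty)$. Put $s_*=\sigma_0[1-\operatorname{sech}\{1/(2\theta)\}]^{1/2}$. If $s_*<\sigma_1$, then $\hat\sigma_m\to s_*$ in probability.*

In this range, the fitted common variance is determined by the largest component variance.

*Proof.* Take $\sigma_0=1$. For $s<\sigma_1$, the density $g_0$ is a mixture with scale $s$ and mixing distribution $\int N(\mu,t^2-s^2)\,dM$. This distribution satisfies C1–C2 with $\tau^2=1-s^2$. The constants depend only on $A$, $s$, $\epsilon$ and $M(t=1)$.

If $s_*<s<\sigma_1$, Theorem 1 gives $K_n(s)\le m$ with probability tending to one. As in Step 1 of Section 3.3, it follows that $\hat\sigma_m\le s$. It also follows that $\ell_n(\hat g_m)\ge\ell_n(g_0)$, so Step 2 applies.

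If $s<s_*$, Step 3 applies as well. Its transformation shrinks the means and sends $t^2$ to $(t^2+d)/(1+d)\in[t^2,1]$, so it preserves (26) and the constants. Hence $\hat\sigma_m>s$ with probability tending to one. ∎

## 6. Summary and discussion

Under Conditions C1–C2, we have found the first-order number of atoms of the NPMLE and shown that the atoms follow a semicircle law. A finite normal mixture satisfies these conditions at every scale below its own. This observation turns the count of atoms into a formula for the MLE of the structural parameter, valid for all orders from $m_0$ to $n-1$.

The results concern global maximizers with a univariate normal kernel. They are limits in probability, and the proofs give no rates. Since the natural large parameter is $\log n$, the approximations may be rough at practical sample sizes. Theorem 1 does not cover mixing distributions with bounded support, which violate C2. The error in Theorem 2 is additive, so it does not give the size of the vanishing bias when $m=o(\log n)$, or the rate at which $\hat\sigma_m\to0$ when $m/\log n\to\infty$.

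The logistic, extreme-value and $t$ kernels considered by Liu et al. (2019) also raise the question of an exact count. Our argument relies on Mehler's formula and does not apply to them directly.

## A. Appendix

We use the differential equation and recurrences of the Hermite functions, as given in Szegő (1975, Section 5.5).

**Lemma A.**

*(a) For every $k$ there is an $f_k\in\mathcal P_{k+2}$ with $f_k\ge|\psi_k|$ on $\mathbb R$ and $\|f_k\|\le(k+2)^C$.*

*(b) Let $0<w'<w''$. For all sufficiently large $j$, all $k\ge j$ and all real $x$ with $x^2\le2j\cosh^2w'$,*
$$|\psi_k(x)|\le Ce^{w''(k-j)}\{|\psi_j(x)|+|\psi_{j+1}(x)|\}.$$

*(c) For every $\eta>0$ there is a $\delta>0$ with the following property for large $n$. All the functions $e_\mu/\|e_\mu\|$ with $\mu$ real and $|x_\mu|\le R$ lie within $n^{-\delta}$ of one subspace of $L^2(\mathbb R)$ of dimension at most $\eta L$.*

*Proof.* (a) Put $J=\lfloor k/2\rfloor+1$ and $Q(x)=2J+1-x^2$, so that $\psi_J''+Q\psi_J=0$. The even function $\psi_J^2+\psi_J'^2/Q$ has derivative $2x\psi_J'^2/Q^2$. On $x^2\le2J$ it is therefore at least its value at zero, which is at least $cJ^{-1/2}$.

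On this interval $Q\ge1$, and $\psi_J'=\sqrt{2J}\,\psi_{J-1}-x\psi_J$. Hence $\psi_J^2+\psi_{J-1}^2\ge cJ^{-3/2}$ there. The nonnegative function
$$W_k(x)=\psi_J(x/\sqrt2)^2+\psi_{J-1}(x/\sqrt2)^2$$
belongs to $\mathcal P_{k+2}$ and is at least $cJ^{-3/2}$ for $x^2\le2k+1$.

The function $\psi_k$ has no zeros in $x^2\ge2k+1$. Let $\iota\in\{0,1\}$ be the parity of $k$. Then $x^\iota\psi_k(x)\ge|\psi_k(x)|$ in that region. For $C$ large, $f_k=x^\iota\psi_k+CJ^2W_k$ has the required properties.

(b) The recurrence
$$\psi_{i+1}=t_i\psi_i-\sqrt{i/(i+1)}\,\psi_{i-1},\qquad t_i=x\sqrt{2/(i+1)},$$
has $|t_i|\le2\cosh w'$ and $t_{i+1}-t_i=O(1/j)$ for $i\ge j$. Its transfer matrix is
$$M(t_i)+O(1/j),\qquad M(t)=\begin{pmatrix}t&-1\\1&0\end{pmatrix}.$$
The entries of $M(t)^l$ are, up to sign, Chebyshev polynomials of the second kind evaluated at $t/2$. Thus $\|M(t)^l\|\le Cle^{w'l}$ for $|t|\le2\cosh w'$.

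Fix $l$ with $Cle^{w'l}+1\le e^{w''l}$. For large $j$, every product of $l$ consecutive transfer matrices is within one of some $M(t_i)^l$, and so has norm at most $e^{w''l}$. Multiplying these blocks proves (b).

(c) By (7), the functions concerned are translates of one normalized Gaussian. Expand its translate by $t$ in the Hermite basis whose first element is the Gaussian itself. The squared coefficients are the Poisson probabilities with mean $t^2/(4T^2)$.

Cover $[-R,R]$ by $O(1/\epsilon)$ intervals of half-length $2T\epsilon\sqrt L$. For each interval, keep the first $\lceil2\epsilon^2L\rceil$ elements of the basis centred at its midpoint. The Poisson means are at most $\epsilon^2L$, so the squared error is at most $e^{-\epsilon^2L/3}$. The total dimension is $O(\epsilon L)$, which is at most $\eta L$ for small $\epsilon$. ∎

## References

Chen, J. (2017). Consistency of the MLE under mixture models. *Statistical Science* 32, 47–63.

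Daubechies, I. (1988). Time-frequency localization operators: a geometric phase space approach. *IEEE Transactions on Information Theory* 34, 605–612.

Dytso, A., Yagli, S., Poor, H. V. and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Transactions on Information Theory* 66, 2006–2022.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

Kabluchko, Z. and Zaporozhets, D. (2014). Asymptotic distribution of complex zeros of random analytic functions. *Annals of Probability* 42, 1374–1395.

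Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27, 887–906.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica* 117, 37–52.

Lindsay, B. G. (1983). The geometry of mixture likelihoods, Parts I and II. *Annals of Statistics* 11, 86–94 and 783–792.

Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canadian Journal of Statistics* 21, 139–147.

Liu, G., Li, P., Liu, Y. and Pu, X. (2019). On consistency of the MLE under finite mixtures of location-scale distributions with a structural parameter. *Journal of Statistical Planning and Inference*; arXiv:2507.13764.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

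Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica* 19, 1297–1318.
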